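# Constrained Online Convex Optimization and Convex Body Chasing in Every Norm at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization (COCO), convex costs and constraints are revealed after the learner acts. The violation of a constraint is at most the distance that the learner must move to become feasible, measured in a norm in which that constraint is Lipschitz. Known near-optimal bounds on this movement concern one norm, fixed in advance. We ask whether a single policy can be near-optimal in all norms simultaneously. We show that it can on the Euclidean ball, the $\ell_p$ balls with $p\le 2$, the simplex and the set of density matrices. The reason is that nested convex subsets of these bodies can be chased with only polylogarithmic movement **in every direction**. For example, one can keep a distribution on $N$ points consistent with any growing system of convex constraints while the probability of each of the $2^N$ events changes by $O(\log^8N)$ in total. We obtain a COCO policy with $\tilde O(\sqrt T)$ regret under which each of arbitrarily many constraints suffers, up to logarithmic factors, only the minimax violation that it would suffer alone. We also show that convex function chasing is polylogarithmically competitive in every direction. On the cube, no such movement bound is possible. Our method smooths an entropic potential with Gaussian noise whose covariance is learned from the policy's own past moves.

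## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ on each round $t\le T$ and then pays a convex cost $f_t(x_t)$. In COCO, the adversary also reveals convex constraints $g_{t,i}(x)\le0$, $i\in\mathcal I$. Let $K_t$ be the set of actions satisfying all constraints of the first $t$ rounds. The regret and the cumulative constraint violations (CCV) are
$$\mathrm{Regret}_T=\max_{x^\star\in K_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{CCV}_i=\sum_{t=1}^T\big(g_{t,i}(x_t)\big)^+ .$$

Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV. They named the cost-free case Online Constraint Satisfaction (OCS) and interpreted the indices $i$ as tasks sharing one model. They also observed that OCS reduces to nested convex body chasing, in which one sees $K_t$ and then moves to some $y_t\in K_t$. Indeed, if every $g_{t,i}$ is 1-Lipschitz in a seminorm $\|\cdot\|_i$, then playing $x_t=y_{t-1}$ gives
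$$\mathrm{CCV}_i\le\sum_t\|y_t-y_{t-1}\|_i .\tag{1}$$

Their analysis measures all tasks in the Euclidean norm, in which every chaser can be forced to move $\Omega(\sqrt d)$ inside the unit ball. Inequality (1), however, allows each task its own geometry. A task that depends on $x$ only through $\langle a,x\rangle$ feels only the movement along $a$. If it were alone, that movement could be kept below the width
$$w_{\mathcal X}(a)=\max_{x,x'\in\mathcal X}\langle a,x-x'\rangle .$$
Must an easy task pay for the difficulty of the others? More generally, can one trajectory be near-optimal in every seminorm? The rank-one case of this question asks for
$$\sum_t|\langle a,y_t-y_{t-1}\rangle|\le \mathrm{polylog}(d)\cdot w_{\mathcal X}(a)\quad\text{for all }a\in\mathbb R^d\text{ simultaneously}.\tag{2}$$
We prove that (2) is attainable on a large class of action sets, and that it implies near-optimality in every seminorm.

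### 1.1 Related Work

**Constrained OCO:** Sinha and Vaze (2024) merge the constraints into their pointwise maximum and control it with an exponential Lyapunov function. Later work trades regret for smaller violation (Sinha and Vaze, 2025), goes below $\sqrt T$ violation in the plane (Balasundaram et al., 2026), and uses a Euclidean nested chaser as a subroutine (Sarkar and Chakrabartty, 2026).

**Chasing: (A) Nested requests:** Bubeck et al. (2020) analyzed the Steiner point and found a near-optimal chaser for each $\ell_p$ norm. Chen (2026) determined the optimal ratios in these norms. Bullins et al. (2026) studied optimization over an $\ell_p$ ball with $\ell_q$-Lipschitz objectives. For that geometry, Martínez-Rubio and Guzmán (2026) gave chasers with near-optimal movement for $T\le d$. Their selector, a Gaussian average of regularized minimizers tuned to $(p,q,T)$, is the closest precursor of ours. All these chasers are designed for a given norm.

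**(B) General requests:** The problem is due to Friedman and Linial (1993). Sellke (2020) and Argue et al. (2020) obtained the Euclidean ratio $O(\min\{d,\sqrt{d\log T}\})$. Christianson (2026) proved an $\Omega(d)$ lower bound in every norm for unbounded $T$. We know of no earlier bound on the movement in all directions at once that improves on the total movement.

| Reference | Problem | Guarantee | Norm |
|---|---|---|---|
| Sinha and Vaze (2024) | COCO | Regret $O(\sqrt T)$, CCV $O(\sqrt T\log T)$ | $\ell_2$ |
| Bubeck et al. (2020) | Nested, $\ell_p$ ball | Near-optimal movement | $\ell_p$ |
| Martínez-Rubio and Guzmán (2026) | Nested, $\ell_p$ ball | Near-optimal movement, $T\le d$ | A given $\ell_q$ |
| Sellke (2020) | General requests | Movement $O(\sqrt{d\log T})\cdot\mathrm{OPT}$ | $\ell_2$ |
| **This paper** | COCO | Regret $\tilde O(\sqrt T)$, every $\mathrm{CCV}_i$ near-optimal | All at once |
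| **This paper** | Nested | Bound (2), near-optimal movement for every $T$ | All at once |
| **This paper** | General requests | Movement $\mathrm{polylog}(dT)\cdot\mathrm{OPT}$ | All directions |

*Table 1: Summary of results. Ours apply to the geometries listed in Section 2.1.*

**Borrowed techniques:** Gaussian smoothing of potentials is standard (Abernethy et al., 2014), as is subtracting a variance term in exponential weights (Hazan and Kale, 2010). Removing large eigendirections online goes back to Cuculescu (1971) and appears in online PCA (Karnin and Liberty, 2015). Our dyadic arguments follow Kwapień and Pełczyński (1970) and the tree counter of Dwork et al. (2010). Our lower bound is in the spirit of the volume bounds of Dadush et al. (2018).

### 1.2 Our Contributions

1. We give a nested chaser that achieves (2) for any number of requests (Theorem 3). It is not told a norm, yet it is optimal up to polylogarithmic factors in every seminorm and at every horizon.
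2. We give a COCO policy with $\tilde O(\sqrt T)$ regret in which tasks barely interfere. Each $\mathrm{CCV}_i$ is within a polylogarithmic factor of the minimax value for task $i$ alone, however many tasks there are (Theorem 1 and Corollary 2.1).
3. We show that convex function chasing in $\ell_1$, $\ell_2$ and the trace norm is polylogarithmically competitive in every direction (Theorem 4).
4. We show that some assumption on $\mathcal X$ is needed, because the factor in (2) is at least a constant times the volume ratio of $\mathcal X$ (Theorem 5).
5. Our main tool is an online rule for growing a Gaussian covariance so that a bound on movement in the induced seminorm controls every direction (Lemma 1).

## 2 The COCO Problem with Many Tasks

### 2.1 Assumptions

Let $\mathrm{Sym}(N)$, $N\ge2$, be the real symmetric $N\times N$ matrices with $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $|\cdot|$ for a Euclidean norm. The density matrices are $\mathcal D_N=\{\rho\succeq0:\operatorname{tr}\rho=1\}$.

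**Assumption 1 (Convexity and feasibility).** All $f_t$ and $g_{t,i}$ are convex, and $K_T\ne\emptyset$. The index set $\mathcal I$ may be infinite.

**Assumption 2 (Lipschitzness).** At every point, $f_t$ has a subgradient $a$ with $w_{\mathcal X}(a)\le G$. Each $g_{t,i}$ is 1-Lipschitz in a seminorm $\|\cdot\|_i$ that the policy does not know.

**Assumption 3 (Spectral lift of order $N$).** We have $\mathcal X=\Pi(S)$ for a linear map $\Pi$ and a closed convex set $S\subseteq\mathcal D_N$. For every $a\in\mathbb R^d$ there is $A\in\mathrm{Sym}(N)$ with $\|A\|_{\rm op}\le w_{\mathcal X}(a)$ and $\langle a,\Pi(\rho-\sigma)\rangle=\langle A,\rho-\sigma\rangle$ for all $\rho,\sigma\in S$.

**Remarks:** Assumption 3 holds for the following sets.

- The set $\mathcal D_N$ itself, and every polytope with $N$ vertices, using diagonal matrices. To obtain $A$, subtract a multiple of the identity.
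- The Euclidean unit ball, with $N=d+1$, $\Pi\rho=(2\rho_{0j})_{j=1}^d$ and $A=\begin{pmatrix}0&a^\top\\ a&0\end{pmatrix}$.
- The trace-norm unit ball of any subspace of $\mathrm{Sym}(n)$, with $N=2n$. Take $\Pi\,\mathrm{diag}(\rho_+,\rho_-)=\rho_+-\rho_-$ and apply the Hahn–Banach theorem.
- The $\ell_p^d$ ball for $1\le p\le2$, with $N=O(d\log d)$. This space is a subspace of $L_1$, so it embeds with distortion 2 in $\ell_1^{O(d\log d)}$ (Talagrand, 1990). The previous item has a factor of 2 to spare.

### 2.2 Online Policy for COCO

**Pre-processing:** We pull the problem back through $\Pi$ and divide the costs by $G$. Until Theorem 1, actions are density matrices, and $S=K_0\supseteq K_1\supseteq\cdots$ are closed convex sets. The cost subgradients $c_t$ satisfy $\|c_t\|_{\rm op}\le1$. Put
$$\ell=\lceil\log_2(N^2T)\rceil+1,\qquad b=2+\ln N\le\ell .$$

For a centered Gaussian $\theta\in\mathrm{Sym}(N)$ with covariance operator $\Sigma$, define
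$$|v|_\Sigma=\big(\mathbb E\langle\theta,v\rangle^2\big)^{1/2},\qquad V(\Sigma)=\mathbb E\,\theta^2\in\mathrm{Sym}(N).$$
Smoothing a potential with $\theta$ controls movement in $|\cdot|_\Sigma$, at a price of $\|V(\Sigma)\|_{\rm op}$. We cannot afford a fixed covariance that protects all directions. The next lemma shows that it suffices to add noise where movement has accumulated.

**Lemma 1 (Adaptive noise).** *Fix $\Gamma\ge1$. There is an online rule that reads $v_1,\dots,v_T\in\mathrm{Sym}(N)$ with $\|v_t\|_F\le2$ and outputs a covariance $\Sigma_{t+1}$ after reading $v_t$. It has two properties.*

*(a) Always $\Sigma_2\preceq\Sigma_3\preceq\cdots$ and $V(\Sigma_t)\preceq I$.*

*(b) If $\sum_{t\le\tau}|v_t|_{\Sigma_{t+1}}\le\Gamma$, then $\sum_{t\le\tau}|\langle A,v_t\rangle|\le37\,\ell^6\,\Gamma\,\|A\|_{\rm op}$ for every $A\in\mathrm{Sym}(N)$.*

The proof is in Appendix A.2.

### 2.3 Design and Analysis of the Algorithm

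#### 2.3.1 Defining the Potential

Let $H(\rho)=-\operatorname{tr}\rho\ln\rho$ and $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. For a nonempty closed convex $K\subseteq\mathcal D_N$, set
$$\varphi_K(Z)=\max_{\rho\in K}\ \langle Z,\rho\rangle+H(\rho).$$
The maximizer is unique and equals $\nabla\varphi_K(Z)$. Given covariances $\Sigma_t$, write $Z_t=\theta_t-2V(\Sigma_t)$ with $\theta_t\sim\mathcal N(0,\Sigma_t)$.

> **Algorithm 1: Online Policy for COCO**
>
> **Parameters:** $\Gamma=600\,\ell^{3/2}$ and $\eta=\sqrt{b/T}$. If there are no costs,> $\eta=0$.
>
> **Start of a phase:** Reset the clock. Let $K_0$ be the current feasible set. Set
> $L_0=0$, $\Sigma_0=\Sigma_1=0$ and $Q(0)=0$, and restart the rule of Lemma 1.
>
> **For** $t=1,2,\dots$:
> 1. Play $x_t=\mathbb E\nabla\varphi_{K_{t-1}}(Z_{t-1}-L_{t-1})$. Observe $c_t$ and $K_t$.
> 2. Compute the repaired action $y_t=\mathbb E\nabla\varphi_{K_t}(Z_t-L_{t-1})\in K_t$.
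> 3. Set $\delta_t=\mathbb E\varphi_{K_{t-1}}(Z_{t-1}-L_{t-1})-\mathbb E\varphi_{K_t}(Z_t-L_{t-1})$
>    and $Q(t)=Q(t-1)+\delta_t$.
> 4. Pass $v_t=y_t-x_t$ to the rule and obtain $\Sigma_{t+1}$. Set $L_t=L_{t-1}+\eta c_t$.
> 5. If $Q(t)>24b$, halve $\eta$ and start a new phase.

The policy is deterministic, since the Gaussians occur only inside expectations. Step 5 plays the role of the exponential Lyapunov function of Sinha and Vaze (2024).

#### 2.3.2 The Regret Decomposition Inequality

We use the standard facts (F1)–(F4) from Appendix A.1. Fix a phase, and couple the Gaussians so that the increments $Y_t=\theta_t-\theta_{t-1}$ are independent. Let $\Delta_t=\Sigma_t-\Sigma_{t-1}$ and $W_t=V(\Delta_t)\preceq I$. Denote the random gradients in steps 1 and 2 by $\sigma_t$ and $\rho_t$, so that $x_t=\mathbb E\sigma_t$ and $y_t=\mathbb E\rho_t$.

For a fixed matrix $Z$, define
$$\psi_t(Z)=\varphi_{K_{t-1}}(Z)-\mathbb E\,\varphi_{K_t}(Z+Y_t-2W_t).$$
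Let $\sigma$ and $\rho$ be the maximizers in the two terms. Since $\rho\in K_{t-1}$, we may apply (F1), and then (F2) with the Gaussian $2Y_t$:
$$\psi_t(Z)\ge\mathbb E\big[D(\rho\|\sigma)-\langle Y_t-2W_t,\rho\rangle\big]\ge\mathbb E\big[\tfrac12D(\rho\|\sigma)+\langle W_t,\rho\rangle\big]\ge0.\tag{3}$$
Averaging over $Z=Z_{t-1}-L_{t-1}$ gives
$$\tfrac12\,\mathbb E D(\rho_t\|\sigma_t)+\langle W_t,y_t\rangle\le\delta_t .\tag{4}$$
In particular, $\|v_t\|_{\rm tr}\le2\sqrt{\delta_t}$ by (F3).

Let $\Phi_t=\mathbb E\varphi_{K_t}(Z_t-L_t)$. By (F4) and $2\eta\sqrt{\delta_t}\le\delta_t/2+2\eta^2$,
$$\Phi_t\le\Phi_{t-1}-\delta_t-\eta\langle c_t,y_t\rangle+\tfrac12\eta^2\le\Phi_{t-1}-\tfrac12\delta_t-\eta\langle c_t,x_t\rangle+\tfrac52\eta^2 .$$
We have $\Phi_0\le\ln N$, and $\Phi_t\ge-2-\langle L_t,x^\star\rangle$ for every feasible $x^\star$. Summing and using $\eta^2T\le b$ yields
$$\tfrac12Q(t)+\eta\sum_{s\le t}\langle c_s,x_s-x^\star\rangle\le4b.\tag{5}$$

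#### 2.3.3 Performance Analysis

**Bounding the regret:** Let $\eta_k=2^{-k}\sqrt{b/T}$ be the step size of phase $k\ge0$. By (5), the linearized regret of any phase is at most $4b/\eta_k$. For a phase that ends in step 5, it is at most $-8b/\eta_k=-4b/\eta_{k+1}$.

If there are at least two phases, the penultimate one therefore cancels the last, and the earlier ones are negative. In all cases the total is at most $4\sqrt{bT}$. The linearized regret of a phase is also at least $-2T$. Hence a completed phase has $2^k\le\sqrt T$, and there are $O(\ell)$ phases.

**Bounding the repairs in the noise seminorm:** Consider rounds $1,\dots,\tau$ of a phase, with $Q(\tau)\le24b$. We split
$$|v_t|_{\Sigma_{t+1}}\le|v_t|_{\Sigma_{t-1}}+|v_t|_{\Delta_t}+|v_t|_{\Delta_{t+1}} .$$

For the first term, write $\theta_{t-1}=\Sigma_{t-1}^{1/2}g$ with $g$ standard Gaussian, and let $\Psi=\psi_t(Z_{t-1}-L_{t-1})$. Then $\mathbb E\Psi=\delta_t$, and the gradient of $\psi_t$ at this point has mean $-v_t$. Gaussian integration by parts gives $-\Sigma_{t-1}^{1/2}v_t=\mathbb E[\Psi g]$. Thus $|v_t|_{\Sigma_{t-1}}=\mathbb E[\Psi\gamma]$ for a standard normal variable $\gamma$.

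By (3), $\Psi\ge0$. Moreover $\psi_t(Z)\le2\|Z\|_{\rm op}+b$, $\mathbb E\|\theta_{t-1}\|_F^2\le N$ and $\|L_{t-1}\|_{\rm op}\le\sqrt{bT}$. These give $(\mathbb E\Psi^2)^{1/2}\le10NT$. With $r=4\sqrt{\ln(NT)}$, Hölder's inequality shows
$$|v_t|_{\Sigma_{t-1}}\le r\delta_t+10NT\cdot3^{1/4}e^{-r^2/8}\le r\delta_t+7/T.$$

For the other two terms, (F3), Jensen's inequality and (4) give
$$|v_t|_{\Delta_t}\le5\delta_t,\qquad|v_t|_{\Delta_{t+1}}\le\langle W_{t+1},y_t\rangle+4\delta_t .$$
For $t=\tau$ we use $\langle W_{t+1},y_t\rangle\le1$. For $t<\tau$ we use
$$\|W_{t+1}^{1/2}\sqrt{\rho_t}\|_F\le\|W_{t+1}^{1/2}\sqrt{\rho_{t+1}}\|_F+\|\sqrt{\rho_{t+1}}-\sqrt{\sigma_{t+1}}\|_F+\|\sqrt{\sigma_{t+1}}-\sqrt{\rho_t}\|_F .$$
Squaring and applying (4), (F3) and (F4) gives $\langle W_{t+1},y_t\rangle\le9\delta_{t+1}+6\eta^2$. Altogether,
$$\sum_{t\le\tau}|v_t|_{\Sigma_{t+1}}\le(r+18)\,Q(\tau)+6b+8\le\Gamma-2 .\tag{6}$$

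**Bounding the repairs in every direction:** By (6) and Lemma 1(b), these rounds contribute $O(\ell^8)\|A\|_{\rm op}$ to $\sum_t|\langle A,v_t\rangle|$. The last round of a phase adds at most $2\|A\|_{\rm op}$. Summing over phases and applying $\Pi$ proves the following.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 has*
$$\mathrm{Regret}_T\le4G\sqrt{(2+\ln N)\,T},$$
*and its repaired actions $y_t\in K_t$ satisfy*
$$\sum_{t=1}^T|\langle a,y_t-x_t\rangle|\le O(\log^9(NT))\,w_{\mathcal X}(a)\quad\text{for all }a\in\mathbb R^d.$$
*If $\eta=0$, then there is a single phase by (5), $x_{t+1}=y_t$, and the exponent is 8.*

**Remarks:** Any action set of Euclidean diameter $D$ lies in a ball of radius $D$. We may lift that ball and take $K_0$ to be the preimage of $\mathcal X$. The bounds then hold with the widths of the ball. Suppose that the subgradients of task $i$ at the points $x_t$ lie in an ellipsoid $\{M^{1/2}u:|u|\le1\}$. Then
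$$\mathrm{CCV}_i\le\sum_t|M^{1/2}(y_t-x_t)|=\sqrt{\pi/2}\;\mathbb E\sum_t|\langle M^{1/2}g,y_t-x_t\rangle|=\tilde O\big(D\sqrt{\operatorname{tr}M}\big).$$
In particular, a task whose subgradients have length at most 1 and span $r_i$ dimensions has violation $\tilde O(D\sqrt{r_i})$, whatever the other tasks do.

### 2.4 Lower Bounds

Let $\mathrm{OCS}_T(\mathcal X,\|\cdot\|)$ be the minimax CCV over $T$ rounds with no costs and one task, whose constraints are 1-Lipschitz in a *known* seminorm. Randomization does not lower this value, because a policy can be replaced by its mean. By (1), it also bounds from below the worst-case movement of every nested chaser.

The next theorem shows that controlling all directions is enough to match this value.

**Theorem 2.** *Let $\mathcal X$ be any compact convex set. Suppose that $v_1,\dots,v_T$ span $n\ge1$ dimensions and $\sum_t|\langle a,v_t\rangle|\le U\,w_{\mathcal X}(a)$ for all $a$. Then, for every seminorm,*
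$$\mathrm{OCS}_T(\mathcal X,\|\cdot\|)\ \ge\ \frac{\sum_t\|v_t\|}{4e^2\,U\ln^2(en)} .$$

See Appendix A.3 for the proof. Since $\mathrm{CCV}_i\le\sum_t\|y_t-x_t\|_i$, Theorems 1 and 2 combine as follows.

**Corollary 2.1.** *Under Assumptions 1–3, Algorithm 1 satisfies, simultaneously for all $i\in\mathcal I$,*
$$\mathrm{CCV}_i\le O(\log^{11}(NT))\cdot\mathrm{OCS}_T(\mathcal X,\|\cdot\|_i).$$

## 3 The Convex Body Chasing Problem

### 3.1 Performance Bounds

With $\eta=0$, the repaired actions form a nested chaser. In this case the dependence on $T$ can be removed.

**Theorem 3.** *Under Assumption 3, there is an online chaser with the following property. For every finite or infinite nested sequence of nonempty closed convex sets $K_t\subseteq\mathcal X$, it selects $y_t\in K_t$ with*
$$\sum_{t\ge1}|\langle a,y_t-y_{t-1}\rangle|\le O(\log^8N)\,w_{\mathcal X}(a)\quad\text{for all }a\in\mathbb R^d.$$
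*For every seminorm and every $T$, its movement on the first $T$ requests is at most $O(\log^{10}N)$ times the minimax movement for that seminorm and horizon.*

The proof is in Appendix A.4. On the $\ell_p$ ball with $p\le2$, this one chaser attains the rates $\tilde O(T^{1-1/p+(1/q-1/2)^+})$ of Martínez-Rubio and Guzmán (2026) for all $q\ge p$ at once.

We next drop nestedness. In *convex function chasing* on a normed space $E$, the learner starts at $x_0=0$. It sees a lower semicontinuous convex function $f_t:E\to[0,\infty]$ and then picks $x_t$. The offline optimum is
$$\mathrm{OPT}=\min_{u_0=0,\,u_1,\dots,u_T}\ \sum_t\big(f_t(u_t)+\|u_t-u_{t-1}\|\big).$$
Indicator functions give convex body chasing.

**Theorem 4.** *Let $E$ be a subspace of $\mathrm{Sym}(n)$, $n\ge2$, with the trace norm. This includes $\ell_1^d$, $\ell_2^d$ and, up to a factor of 2, $\ell_p^d$ for $1<p<2$. There is an online policy for $T$ requests with*
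$$\sum_tf_t(x_t)+\sup_{\|a\|_*\le1}\sum_t|\langle a,x_t-x_{t-1}\rangle|\le O(\log^9(nT))\cdot\mathrm{OPT}.$$

See Appendix A.5 for the proof. Here the dependence on $T$ cannot be removed. Otherwise, averaging over directions would give a Euclidean ratio of $\sqrt d\,\mathrm{polylog}(d)$, contradicting Christianson (2026).

**Remarks:** The chaser of Theorem 1 with $\eta=0$ can be implemented by sampling. Replace $y_t$ by an average of $NT^3/\varepsilon$ samples of $\rho_t$, which still lies in $K_t$, and pass the resulting increments to Lemma 1. By Chebyshev's inequality, with probability $1-\varepsilon$ all errors have Frobenius norm at most $1/(T\sqrt N)$. The proof of (6) used only property (a), and $|v|_{\Sigma_t}\le\sqrt N\|v\|_F$. So the errors add at most 2 to (6), and the bound survives. Each round then needs polynomially many entropy maximizations over $K_t$ and polynomially many matrix operations.

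### 3.2 An Assumption on the Action Set Is Necessary

For a symmetric convex body $\mathcal X\subset\mathbb R^d$, let $\mathcal E$ be its inscribed ellipsoid of largest volume. The volume ratio is $\mathrm{vr}(\mathcal X)=(\operatorname{vol}\mathcal X/\operatorname{vol}\mathcal E)^{1/d}$.

**Theorem 5.** *For every nested chaser on a symmetric convex body $\mathcal X$, there are $d$ requests and a direction $a\ne0$ with*
$$\sum_t|\langle a,y_t-y_{t-1}\rangle|\ge\tfrac19\,\mathrm{vr}(\mathcal X)\,w_{\mathcal X}(a).$$

The proof is in Appendix A.3. The cube has volume ratio of order $\sqrt d$, so a chaser on the cube must be told the norm.

## 4 Conclusion

On the Euclidean ball, the simplex and their relatives, the movement forced by adversarial constraints can be spread so evenly that no direction receives more than a polylogarithmic amount. This one property gives near-optimal violation and movement in all norms at once. We have not optimized the logarithmic exponents. Our policy also optimizes over the whole feasible set, and it is open whether a first-order policy can match it. Another open question is whether (2) holds on the unit ball of every space of cotype 2.

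## A Appendix

### A.1 Preliminaries on Matrix Entropy

**(F1)** *If $\sigma=\nabla\varphi_K(Z)$ and $\rho\in K$, then $\langle Z,\rho\rangle+H(\rho)\le\varphi_K(Z)-D(\rho\|\sigma)$.*

Let $F=\langle Z,\cdot\rangle+H$ and $\sigma_\epsilon=(1-\epsilon)\sigma+\epsilon\rho$. Then
$$F(\sigma)\ge F(\sigma_\epsilon)=(1-\epsilon)\big[F(\sigma)+D(\sigma\|\sigma_\epsilon)\big]+\epsilon\big[F(\rho)+D(\rho\|\sigma_\epsilon)\big].$$
So $F(\rho)+D(\rho\|\sigma_\epsilon)\le F(\sigma)$. Let $\epsilon\to0$ and use the lower semicontinuity of $D$.

**(F2)** *Let $Y$ be a centered Gaussian with $\mathbb EY^2=W$, and let $\sigma\in\mathcal D_N$ be fixed. For any random $\rho\in\mathcal D_N$, possibly depending on $Y$, we have $\mathbb E\langle Y-W/2,\rho\rangle\le\mathbb ED(\rho\|\sigma)$.*

The Gibbs variational principle gives
$$\langle Y-W/2,\rho\rangle-D(\rho\|\sigma)\le\ln\operatorname{tr}\exp(\ln\sigma+Y-W/2).$$
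For fixed symmetric $B$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{B+Y}\le\operatorname{tr}e^{B+W/2}$ (Tropp, 2012). Hence the right side has mean at most 0. If $\sigma$ is singular, use $\sigma+\epsilon I$ and let $\epsilon\to0$.

**(F3)** *Let $h=\|\sqrt\rho-\sqrt\sigma\|_F$. Then $h^2\le D(\rho\|\sigma)$ and $\|\rho-\sigma\|_{\rm tr}^2\le2D(\rho\|\sigma)$. If $V(\Delta)=W\preceq I$, then $|\rho-\sigma|_\Delta\le\langle W,\rho\rangle+2h^2$.*

The first two claims are the Hellinger and Pinsker inequalities. For the last, every symmetric $Y$ satisfies $\langle Y,\rho-\sigma\rangle=\operatorname{tr}Y(\sqrt\rho+\sqrt\sigma)(\sqrt\rho-\sqrt\sigma)$. Cauchy–Schwarz then gives
$$|\rho-\sigma|_\Delta\le h\,\|W^{1/2}(\sqrt\rho+\sqrt\sigma)\|_F\le h\big(2\langle W,\rho\rangle^{1/2}+h\big)\le\langle W,\rho\rangle+2h^2 .$$

**(F4)** *Let $\|c\|_{\rm op}\le1$, $\rho=\nabla\varphi_K(Z)$ and $\sigma=\nabla\varphi_K(Z-\eta c)$. Then $\varphi_K(Z-\eta c)\le\varphi_K(Z)-\eta\langle c,\rho\rangle+\eta^2/2$ and $D(\sigma\|\rho)\le2\eta^2$.*

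Both claims follow from convexity, (F1) and Pinsker's inequality:
$$0\le\varphi_K(Z-\eta c)-\varphi_K(Z)+\eta\langle c,\rho\rangle\le\eta\sqrt{2D(\sigma\|\rho)}-D(\sigma\|\rho).$$

### A.2 Proof of Lemma 1

All projections below are orthogonal, and all sequences have fewer than $2^\ell$ terms. We prove a truncation inequality, then a Euclidean version of the lemma, and then pass to the operator norm.

**Lemma 2.** *Let $P_1\succeq P_2\succeq\cdots$ be projections and let $M_s\succeq0$. If $P_s(\sum_{r\le s}M_r)P_s\preceq\lambda I$ for all $s$, then $\sum_sP_sM_sP_s\preceq\ell^2\lambda I$.*

*Proof.* Pad both sequences with zeros. For a dyadic interval $J=[r,r')$ with $r\ge1$, let $D_J$ be the projection $P_r-P_{r'}$. The interval $[s,2^\ell)$ splits into at most $\ell$ dyadic intervals, and $P_s$ is the sum of the corresponding $D_J$. By Cauchy–Schwarz, $P_sM_sP_s\preceq\ell\sum_JD_JM_sD_J$.

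An interval $J=[r,r')$ is used only by indices $s\le r$. Since $D_J\preceq P_r$, we have $D_J(\sum_{s\le r}M_s)D_J\preceq\lambda D_J$. Finally, for each of the $\ell$ interval lengths, the $D_J$ sum to at most $I$. ∎

**Lemma 3.** *Fix $\Gamma'>0$ and a Euclidean space of dimension $n\le N^2$. There is an online rule that outputs a covariance $\Lambda_s$ after reading $u_s$, with $\Lambda_1\preceq\Lambda_2\preceq\cdots$ and $\operatorname{tr}\Lambda_s\le\ell$. If $\sum_s|u_s|_{\Lambda_s}\le\Gamma'$, then $\sum_s|\langle a,u_s\rangle|\le2\ell^2\Gamma'|a|$ for all $a$.*

*Proof.* Let $k_j=n/4^j$, and let $m\le\ell$ be the first index with $k_m<1$. We maintain orthonormal lists $\mathcal B_0,\dots,\mathcal B_m$. The list $\mathcal B_0$ is a basis, and the others start empty. Let $R^j_s$ project onto the span of $\mathcal B_j$ after step $s$.

At step $s$, process $j=0,\dots,m-1$ in order. Put $z^j_s=R^j_su_s$ and $M^j_s=z^j_s(z^j_s)^\top/|z^j_s|$, with $M^j_s=0$ if $z^j_s=0$. Append to $\mathcal B_{j+1}$ an orthonormal basis of the eigenspaces of
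$$(I-R^{j+1}_{s-1})\Big(\sum_{r\le s}M^j_r\Big)(I-R^{j+1}_{s-1})$$
whose eigenvalues exceed $\lambda_j=4\Gamma'/\sqrt{k_j}$. By induction these vectors lie in the range of $R^j_s$, so $R^{j+1}_s\preceq R^j_s$.

Let $\bar R^j_s$ project onto the first $\lfloor k_j\rfloor$ vectors of $\mathcal B_j$, or onto all of them if there are fewer. Output $\Lambda_s=\sum_{j<m}\bar R^j_s/k_j$. This sequence is increasing and has trace at most $\ell$.

Now assume $\sum_s|u_s|_{\Lambda_s}\le\Gamma'$. We claim that $|\mathcal B_j|\le k_j$ at the end. This holds for $j=0$. If it holds for some $j<m$, then $\bar R_s^j=R^j_s$ throughout, so
$$\sum_s\operatorname{tr}M^j_s=\sum_s|z^j_s|\le\Gamma'\sqrt{k_j}.$$
Each of the orthonormal vectors in $\mathcal B_{j+1}$ accounts for more than $\lambda_j$ of this trace. Hence $|\mathcal B_{j+1}|\le k_j/4$, which proves the claim.

In particular $\mathcal B_m$ is empty, and $u_s=\sum_{j<m}(I-R^{j+1}_s)z^j_s$. Lemma 2 applies to the projections $I-R^{j+1}_s$. With Cauchy–Schwarz it gives
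$$\sum_s|\langle a,(I-R_s^{j+1})z^j_s\rangle|\le\Big(\sum_s|z^j_s|\Big)^{1/2}(\ell^2\lambda_j)^{1/2}|a|\le2\ell\,\Gamma'|a| .$$
Summing over $j$ finishes the proof. ∎

**Lemma 4.** *Let $\xi_0=0,\xi_1,\dots$ be centered Gaussian symmetric matrices with independent increments. Let $P_0\succeq P_1\succeq\cdots$ be fixed projections with $P_s(\mathbb E\xi_s^2)P_s\preceq\lambda I$ for all $s$. Then*
$$\sum_s\mathbb E\big(P_s\xi_sP_s-P_{s-1}\xi_{s-1}P_{s-1}\big)^2\preceq9\ell^2\lambda I .$$

*Proof.* Let $D_s=P_{s-1}-P_s$. The $s$-th increment equals $X_1-X_2-X_3$, where
$$X_1=P_s(\xi_s-\xi_{s-1})P_s,\qquad X_2=D_s\xi_{s-1}P_{s-1},\qquad X_3=P_s\xi_{s-1}D_s .$$
The increment is symmetric, so its square is at most $3\sum_kX_kX_k^\top$. We bound the three expected sums over $s$.

- For $X_1$, Lemma 2 with $M_s=\mathbb E(\xi_s-\xi_{s-1})^2$ gives $\ell^2\lambda I$.
- For $X_2$, we have $\mathbb EX_2X_2^\top\preceq\lambda D_s$, which sums to at most $\lambda I$.
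- For $X_3$, put $M_s=\mathbb E\,\xi_{s-1}D_s\xi_{s-1}$. Independence of the increments gives $\sum_{r\le s}M_r\preceq\sum_{r\le s}\mathbb E\,\xi_sD_r\xi_s\preceq\mathbb E\xi_s^2$. So Lemma 2 again gives $\ell^2\lambda I$. ∎

**The rule of Lemma 1:** Split each $v_t$ into $N^2$ equal pieces. This produces a stream $u_s$ with $\|u_s\|_F\le2/N^2$. Let $n_i=N/2^i$, and let $m\le\ell$ be the first index with $n_m<1$.

We maintain lists $\mathcal C_0,\dots,\mathcal C_{m-1}$ of vectors in $\mathbb R^N$, initially empty. Set $P^0=0$. Let $P^{i+1}$ project onto the orthogonal complement of $\mathcal C_i\cup\dots\cup\mathcal C_{m-1}$. These projections increase with $i$ and decrease with time. A subscript $s$ denotes the value after step $s$. Define
$$\mathcal T^i_s(u)=P^{i+1}_suP^{i+1}_s-P^i_suP^i_s ,$$
which is an orthogonal projection on $\mathrm{Sym}(N)$.

For each $i<m$, we run a copy of Lemma 3 on $\mathrm{Sym}(N)$ with $\Gamma'=13\ell^3\Gamma$. Step $s$ has three parts.

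1. Feed $\sqrt{n_i}\,\mathcal T^i_{s-1}(u_s)$ to copy $i$ and receive $\Lambda^i_s$. Let $\xi^i$ be a centered Gaussian process with independent increments, $\xi^i_0=0$ and $\mathrm{Cov}(\xi^i_s)=n_i\Lambda^i_s$.
2. For $i=m-1,\dots,0$, consider $P^{i+1}\,\mathbb E(\xi^i_s)^2\,P^{i+1}$, using the current lists. Append to $\mathcal C_i$ an orthonormal basis of its eigenspaces with eigenvalues above $4\ell$.
3. Put $\zeta^i_s=\mathcal T^i_s(\xi^i_s)$.

After the last piece of $v_t$, output
$$\Sigma_{t+1}=\frac1{144\,\ell^5}\sum_{i<m}\ \sum_{(r,s]}\mathrm{Cov}(\zeta^i_s-\zeta^i_r),$$
where $(r,s]$ ranges over the dyadic intervals contained in $(0,tN^2]$.

**Sizes of the lists:** The vectors of $\mathcal C_i$ are orthonormal. The matrices $\mathbb E(\xi^i_s)^2$ increase with $s$ and have trace at most $\ell n_i$. Hence $|\mathcal C_i|\le n_i/4$. It follows that
$$\operatorname{rank}(I-P^i_s)\le n_i,\qquad P^m_s=I,\qquad\sum_{i<m}\mathcal T^i_s=\mathrm{id}.$$
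It also follows that the lists change on at most $N/2$ steps.

**Proof of (a):** The covariances increase by construction. Part 2 ensures $P^{i+1}_s\,\mathbb E(\xi^i_s)^2\,P^{i+1}_s\preceq4\ell I$, and the same holds with the smaller projection $P^i_s$. Fix an interval length, and apply Lemma 4 to both projection sequences along the multiples of that length. Since $(X-X')^2\preceq2X^2+2X'^2$, the intervals of that length satisfy
$$\sum_{(r,s]}\mathbb E(\zeta^i_s-\zeta^i_r)^2\preceq4\cdot9\ell^2\cdot4\ell\, I=144\,\ell^3I.$$
There are at most $\ell$ lengths and $\ell$ values of $i$. Thus $V(\Sigma_{t+1})\preceq I$.

**Proof of (b):** Let step $s$ belong to $v_t$. The matrix $\zeta^i_s$ is a sum of at most $\ell$ dyadic increments. Therefore
$$\big(\mathbb E\langle\zeta^i_s,u_s\rangle^2\big)^{1/2}\le12\ell^3|u_s|_{\Sigma_{t+1}} .$$
If no list changes at step $s$, the left side equals $|\sqrt{n_i}\,\mathcal T^i_{s-1}(u_s)|_{\Lambda^i_s}$. On each of the other steps, the latter quantity is at most $2\sqrt{\ell N}/N^2$. Its sum over $s\le\tau N^2$ is therefore at most $12\ell^3\Gamma+\sqrt\ell\le\Gamma'$. So the conclusion of Lemma 3 holds for every copy.

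Let $P$ be the value of $P^i$ after step $\tau N^2$. For all $s\le\tau N^2$ we have $P\,\mathcal T^i_{s-1}(u_s)\,P=0$. In the inner products with these matrices, we may therefore replace $A$ by $A-PAP$. This matrix satisfies $\|A-PAP\|_F^2\le2n_i\|A\|_{\rm op}^2$. Lemma 3 now gives
$$\sum_s|\langle A,\mathcal T^i_{s-1}(u_s)\rangle|\le2\sqrt2\,\ell^2\Gamma'\|A\|_{\rm op}.$$
Summing over $i<m$ proves (b), since $26\sqrt2<37$. ∎

### A.3 Proofs of Theorems 2 and 5

**Lemma 5.** *Let $Y:\mathbb R^d\to\mathbb R^k$ have rows $a_1,\dots,a_k$ with $|\langle a_j,x\rangle|\le\|x\|$ for all $x$. Then*
$$\mathrm{OCS}_k(\mathcal X,\|\cdot\|)\ge\frac k{2e}\operatorname{vol}(Y\mathcal X)^{1/k}.$$

*Proof.* Write $\operatorname{vol}(Y\mathcal X)=(2es)^k$ and assume $s>0$. On round $j$, the adversary fixes the $j$-th coordinate of $Y\mathcal X$ to a value $r_j$ by revealing $g_j(x)=|\langle a_j,x\rangle-r_j|$.

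Let $z_j=\langle a_j,x_j\rangle$. The function $r\mapsto e^{-|r-z_j|/s}/(2s)$ integrates to 1. So $r_j$ can be chosen to make the volume of the new section at least $e^{-|r_j-z_j|/s}/(2s)$ times that of the previous one. The final section is nonempty and has zero-dimensional volume 1. Hence the constraints are feasible, and
$$1\ge e^k\exp\Big(-\sum_jg_j(x_j)/s\Big).$$
The violation is thus at least $ks$. ∎

We also use the volume formula for zonotopes in $\mathbb R^k$:
$$\operatorname{vol}\sum_t[-u_t,u_t]=2^k\sum_{|J|=k}|\det u_J| .$$

**Proof of Theorem 2:** Discard the $v_t$ with $\|v_t\|=0$, and assume that some remain. The hypothesis says that $\mathcal Z=\sum_t[-v_t,v_t]$ lies in $U(\mathcal X-\mathcal X)$. Choose functionals $a_t$ dominated by the seminorm with $\langle a_t,v_t\rangle=\|v_t\|$.

Work in the span of the $v_t$ modulo the common kernel of the $a_t$. There the $v_t$ are nonzero and span the space, and the $a_t$ span its dual. Minimize $\sum_t(v_t^\top Mv_t)^{1/2}$ over $M\succ0$, subject to $a_t^\top M^{-1}a_t\le1$ for all $t$. The spanning properties ensure that the minimum is attained. Choose coordinates in which the minimizer is $I$. The optimal value then satisfies
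$$\Omega=\sum_t|v_t|\ge\sum_t\|v_t\| .$$

The constraints are linear in $M^{-1}$, so the Karush–Kuhn–Tucker conditions hold. They give a probability distribution $\mu$, supported on the $a_t$ with $|a_t|=1$, such that
$$\sum_t\frac{v_tv_t^\top}{|v_t|}=\Omega\,C,\qquad C=\mathbb E_{a\sim\mu}\,aa^\top .$$
Since $\operatorname{tr}C=1$, there is a $k\le n$ whose $k$-th largest eigenvalue satisfies $\kappa_k\ge1/(k\ln(en))$.

Let $Y$ have $k$ independent rows drawn from $\mu$. Let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues. Expanding the determinant gives
$$\mathbb E\det(Y\,\Omega C\,Y^\top)=\Omega^k\,k!\,e_k(C^2)\ge\Omega^kk!\,\kappa_k^{2k}\ge\Big(\frac{\Omega}{ek\ln^2(en)}\Big)^k .$$
Fix a $Y$ attaining at least this value. Its rows are unit vectors, so $|\det(Yv_J)|\le\prod_{t\in J}|v_t|$. By the Cauchy–Binet formula,
$$\det(Y\,\Omega C\,Y^\top)=\sum_{|J|=k}\frac{\det(Yv_J)^2}{\prod_{t\in J}|v_t|}\le\sum_{|J|=k}|\det(Yv_J)|=2^{-k}\operatorname{vol}(Y\mathcal Z).$$

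Regard the rows again as functionals on $\mathbb R^d$. The Rogers–Shephard inequality, $\operatorname{vol}(K-K)\le4^k\operatorname{vol}K$ for convex $K\subset\mathbb R^k$, gives $\operatorname{vol}(Y\mathcal Z)\le(4U)^k\operatorname{vol}(Y\mathcal X)$. Consequently
$$\operatorname{vol}(Y\mathcal X)^{1/k}\ge\frac{\Omega}{2eUk\ln^2(en)} .$$
Since $k\le T$, Lemma 5 completes the proof. ∎

**Proof of Theorem 5:** Choose coordinates in which $\mathcal E$ is the unit ball. John's theorem gives unit vectors $u_j$ with $w_{\mathcal X}(u_j)=2$, and weights $p_j\ge0$ summing to 1, such that $d\sum_jp_ju_ju_j^\top=I$. Define $\|x\|=\sum_jp_j|\langle u_j,x\rangle|$. Its dual unit ball is $\mathcal Z=\sum_jp_j[-u_j,u_j]$. Since $|\det u_J|\ge(\det u_J)^2$, the Cauchy–Binet formula gives $\operatorname{vol}\mathcal Z\ge(2/d)^d$.

Now apply John's theorem to the smallest ellipsoid $\mathcal E'$ containing $\mathcal Z$. When $\mathcal E'$ is mapped to the unit ball, the Cauchy–Binet formula yields $d$ contact points with squared determinant at least $d!/d^d\ge e^{-d}$. So there is a matrix $Y$ with rows in $\mathcal Z$ and
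$$|\det Y|\ge e^{-d/2}\,\frac{\operatorname{vol}\mathcal E'}{\operatorname{vol}\mathcal E}\ge \frac{e^{-d/2}(2/d)^d}{\operatorname{vol}\mathcal E}.$$
By Lemma 5 and (1), any chaser can be forced to move $e^{-3/2}\mathrm{vr}(\mathcal X)$ in $\|\cdot\|$. Some direction $u_j$ receives at least this much movement, and $2e^{3/2}<9$. ∎

### A.4 Proof of Theorem 3

By Assumption 3, it suffices to treat $\mathcal X=\mathcal D_N$ and directions with $\|A\|_{\rm op}\le1$. We forward only polynomially many requests to the chaser of Theorem 1. As in Bubeck et al. (2020), we thicken the requests and use a Euclidean chaser at a very small scale.

**Ellipsoids:** Let $n=\dim\mathrm{Sym}(N)$, let $B$ be the Frobenius unit ball, and put $\epsilon=e^{-N}$ and $C_t=K_t+\epsilon B$. We maintain an ellipsoid $c+\Lambda B$ with
$$c+\tfrac1{2n}\Lambda B\subseteq C_t\subseteq c+\Lambda B .$$
Whenever the first inclusion fails, the shallow-cut lemma gives an ellipsoid containing $C_t$ whose volume is smaller by a factor $e^{-\Omega(1/n)}$ (Grötschel et al., 1988, Section 3.3). We start from $2B$, and $C_t$ always contains a ball of radius $\epsilon$. So the number of ellipsoids is at most a known bound $M=O(N^5)$. Index them by $j$.

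**The auxiliary chaser:** Consider points $(\rho,z_1,\dots,z_M)\in\mathcal D_N\times B^M$. Lift them to block-diagonal density matrices, giving trace $1/2$ to the first factor and $1/(2M)$ to each ball. Run the chaser of Theorem 1 on these matrices, with $\eta=0$ and horizon $T_0$. For some $U=O(\log^8(NT_0))$, the quantity $\langle A,\rho\rangle$ has total variation at most $U$. Each coordinate of each $z_j$ has total variation at most $MU$.

Let $j$ be the current ellipsoid. We forward a request on round $t$ if this ellipsoid is new, or if $\rho\notin K_t+\Lambda_jB/(2nM)$. The forwarded request is
$$\{\rho\in K_t,\ \ \rho=c_{j'}+\Lambda_{j'}z_{j'}\text{ for all }j'\le j\}.$$
These sets are nonempty, closed, convex and nested.

A request of the second kind moves $z_j$ by more than $1/(2nM)$. Each $z_j$ moves at most $nMU$ in total. Hence at most $M+2n^2M^3U=O(N^{19}U)$ requests are forwarded. If $T_0$ is a sufficiently large constant times $N^{20}$, the horizon is never reached.

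**Exact feasibility:** Put $p=(1-1/M)\rho+c_j/M$. On every round, $\rho\in K_t+\Lambda_jB/(2nM)$ and $c_j+\Lambda_jB/(2n)\subseteq C_t$. By convexity, $p\in C_t$. The point $p$ changes only when a request is forwarded. The centers have trace norm at most 2, so $\langle A,p\rangle$ has total variation at most $U+4$.

Let $y_t$ be the Steiner point of the nonempty set $K_t\cap(p+\epsilon B)$. While $p$ is constant, these sets are nested in a ball of radius $\epsilon$. Their Steiner points therefore move at most $n\epsilon$ in Frobenius norm (Bubeck et al., 2020, Theorem 2.1). Hence
$$\sum_t|\langle A,y_t-y_{t-1}\rangle|\le U+O(1)+T_0\sqrt N(n+2)e^{-N}=O(\log^8N).$$
The second statement follows from Theorem 2, because the moves span at most $N^2$ dimensions. ∎

### A.5 Proof of Theorem 4

**Reduction to nested requests:** First suppose $\mathrm{OPT}\le1$. Consider block-diagonal density matrices $\rho$ with the following blocks: two $n\times n$ blocks $d_s^\pm$ and a scalar block $q_s$ for each $s\le T$, and one spare scalar block. Put $u_t(\rho)=\sum_{s\le t}(d_s^+-d_s^-)$ and
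$$K_t=\{\rho:\ u_s(\rho)\in E\text{ and }f_s(u_s(\rho))\le q_s(\rho)\text{ for all }s\le t\}.$$
These sets are closed, convex and nested. The offline optimum shows that they are nonempty. Let $\rho_t\in K_t$ be the points of the chaser of Theorem 1, and play $x_t=u_t(\rho_t)$.

**Bounding the cost:** Extend a given $a$ with $\|a\|_*\le1$ to a matrix $A$ with $\|A\|_{\rm op}\le1$. Set
$$h_s(\rho)=\langle A,d_s^+-d_s^-\rangle,\qquad\alpha_{ts}=h_s(\rho_t-\rho_{t-1}),\qquad\rho_{-1}=0 .$$
For any signs $\varepsilon_s$, the functional $\sum_s\varepsilon_sh_s$ has operator norm at most 1. Theorem 1 therefore gives
$$\|\alpha\|:=\max_{\varepsilon,\varepsilon'}\Big|\sum_{t,s}\varepsilon'_t\varepsilon_s\alpha_{ts}\Big|=O(\log^8(nT)).$$

Group the pairs $s<t$ by the highest binary digit in which they differ. Each group is a union of rectangles with disjoint rows and disjoint columns. Restricting $\alpha$ to one group does not increase its norm. To see this, give the rows and columns of each rectangle a common random sign, set the other rows and columns to zero, and take expectations. So both triangular parts of $\alpha$ have norm $O(\log^9(nT))$.

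Now observe that
$$\langle a,x_t-x_{t-1}\rangle=\sum_{s<t}\alpha_{ts}+h_t(\rho_t),\qquad h_t(\rho_t)=\sum_{r\le t}\alpha_{rt}.$$
Summing absolute values over $t$ bounds the movement along $a$ by $O(\log^9(nT))$. The same argument with $q_s$ in place of $h_s$ bounds $\sum_tf_t(x_t)\le\sum_tq_t(\rho_t)$.

**Unknown OPT:** By scaling, for each $L>0$ there is a policy that stays in the ball of radius $L$ and pays $O(L\log^9(nT))$ as long as the optimum is at most $L$. Stay at 0 while the optimum of the requests seen so far is 0. Afterwards, follow the policy for the smallest $L\in2^{\mathbb Z}$ that is at least this optimum, simulated from the first request. Each switch costs at most $2L$. The values of $L$ used sum to at most $4\,\mathrm{OPT}$. ∎
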